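# Sharp Safety Conditions for a Multi-Agent System with Projected Wall Repulsion in a Narrowing Trapezoid Virtual Tube

Claude

*Autonomous unpublished manuscript*

**Abstract.** To prevent deadlock in a trapezoid virtual tube, the swarm controller of Gao, Bai and Quan deletes the axial component of the wall repulsion. This paper determines how much of that component can be deleted safely. The agents are speed-limited single integrators, the tube narrows with neither leg diverging, its legs are extended upstream, and the regularization of the barrier functions is sufficiently small. A necessary and sufficient condition is obtained for the safety of all swarms whose speed limits lie in $[v_{\min},v_{\max}]$. In an isosceles tube with leg angle $\alpha$, the deleted fraction must not exceed $v_{\min}/(v_{\min}+v_{\max}\cos\alpha)$. Then, the original controller is studied for a given swarm of $M\ge3$ agents. Apart from one critical exit width, it is safe exactly when $v_{\max}\sin\alpha\le v_{\min}$ on both legs and the exit admits all $M$ agents abreast. Finally, in every narrowing isosceles tube whose exit is too narrow for three agents abreast, three identical agents are shown to come into conflict from an open set of arbitrarily well separated initial states, whatever the gains.

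## I. Introduction

A swarm that crosses a narrow opening has to keep moving while it keeps its members apart. The artificial potential field method [7] handles the second requirement well, because a sum of barrier functions stays bounded along the closed-loop motion. The first is harder. A converging wall pushes the agents backward, and this push can cancel the drive toward the exit.

Virtual tube control confines the swarm to an obstacle-free corridor. It was developed for straight tubes in [2], for trapezoids and connected quadrangles in [1], and for curved tubes in [3], [4]. The practical controller of [1] resolves the difficulty above by projecting the wall repulsion onto the cross section. Nothing can then push the leading agent backward, so no equilibrium exists. However, the projected term is not a gradient. Its safety is inferred in [1, Remark 2] from its resemblance to a gradient term, and is asserted in [1, Theorem 2] for every tube wide enough for one agent. The same projection and the same guarantee appear in [4, Theorem 1].

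Later work changes the controller. In [5], sufficient conditions on leg angles and speeds are given for a controller with a minimum speed constraint. In [6], safety risks in narrow tubes are pointed out, and density feedback is added to an unprojected gradient controller. To our knowledge, no necessary condition for the safety of the projected term has been given.

Oblique constraint forces are known to be delicate in other settings. Oblique reflection in an orthant is governed by the completely-$\mathcal S$ condition [8], [9], and singular oblique repulsion can let a diffusion reach a corner [10]. In the Painlevé paradox, a frictional reaction closes the contact that produces it [11]. The failure found below is of this kind. Those results do not apply directly, since here the contact directions move and each agent saturates its own command.

Motivated by this, we ask: *what fraction $\lambda$ of the axial wall repulsion can be deleted without losing safety?* The gradient controller has $\lambda=0$, and the practical controller of [1] has $\lambda=1$. For the narrowing tubes and the notion of safety specified in Section II, the contributions are the following.

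- Safety of all swarms with speed limits in a given interval is shown to be equivalent to two linear inequalities having a common solution in a disc (Theorem 1). For identical agents in an isosceles tube, the wall repulsion may be turned at most halfway from the wall normal to the cross section.
- For $\lambda=1$ and a given swarm of at least three agents, the safe speeds and exit widths are determined, except at one critical width. Strictly inside the safe range, all agents pass in finite time (Theorem 2).
- For $\lambda=1$ and an isosceles tube too narrow for three agents abreast, three identical agents come into conflict from an open set of initial states in which no repulsion is active (Theorem 3). Hence the guarantee stated in [1] needs additional hypotheses, and discarding a set of initial states of measure zero does not restore it.

## II. Problem Formulation

### A. Agent Model

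There are $M$ agents with positions $\mathbf p_i=(x_i,y_i)$, safety radius $r_{\rm s}$, avoidance radius $r_{\rm a}$ and speed limits $v_i\in[v_{\min},v_{\max}]$, where $v_{\min}>0$. They obey

$$\dot{\mathbf p}_i=\operatorname{sat}(\mathbf G_i,v_i),\qquad \operatorname{sat}(\mathbf G,v)=\frac{v\,\mathbf G}{\max(v,\|\mathbf G\|)},\tag{1}$$

where $\mathbf G_i$ is the unsaturated command. With $D=2r_{\rm s}$, the *pair gap* of two agents is $g_{ij}=\|\mathbf p_i-\mathbf p_j\|-D$.

### B. Narrowing Trapezoid Virtual Tube Model

The moving direction is $\mathbf t=(1,0)$, and the tube lies in $x<0$. Its right and left legs, indexed by $\nu\in\{\mathrm r,\mathrm l\}$, are inclined inward by angles $\alpha_\nu$. Put $a_\nu=\tan\alpha_\nu$ and $\alpha=\max_\nu\alpha_\nu$. The revised safety radius of [1] is $r_{\rm s}'=r_{\rm s}/\cos\alpha$. Let $w$ be the length of the exit section $x=0$ minus $2r_{\rm s}'$. The *wall gaps* are

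$$h_{\mathrm r,i}=\tfrac w2+y_i-a_{\rm r}x_i,\qquad h_{\mathrm l,i}=\tfrac w2-y_i-a_{\rm l}x_i .$$

Their gradients, and the forward unit tangents of the legs, are

$$\mathbf n_\nu=(-a_\nu,\pm1),\qquad \boldsymbol\tau_\nu=(\cos\alpha_\nu,\pm\sin\alpha_\nu),$$

with the upper sign for $\nu=\mathrm r$. The exit admits $M$ agents abreast exactly when $w>(M-1)D$.

### C. Barrier Functions and Swarm Controller

As functions of a gap $g$, both barriers of [1] have the form

$$V_\bullet(g)=\frac{k\,\sigma(g)}{q(g)},\qquad q(g)=(1+\epsilon_\bullet)(g+r)-r\,s(1+g/r,\epsilon_{\rm s}).$$

Here $\sigma(g)=1-3(g/\ell)^2+2(g/\ell)^3$ on $[0,\ell]$ and $\sigma=0$ beyond $\ell$. The function $s(\cdot,\epsilon_{\rm s})$ is $\min(\cdot,1)$ with its corner rounded by an arc of radius $\epsilon_{\rm s}$. The pair barrier $V_{\rm m}$ has $(k,r,\ell)=(k_2,D,r_{\rm a}-r_{\rm s})$. The wall barrier $V_{\rm t}$ has $(k,r,\ell)=(k_3,r_{\rm s}',r_{\rm a}-r_{\rm s}')$. The gains $k_2,k_3>0$ are arbitrary. The regularization is $\epsilon=(\epsilon_{\rm m},\epsilon_{\rm t},\epsilon_{\rm s})\in[0,1]^3$, and the ideal value $\epsilon=0$ is allowed.

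Write $f_\bullet=-V_\bullet'\ge0$ and $\zeta=q(0)\ge0$. For $g>0$ one has $1/2\le q'\le2$. Hence there is a constant $\Lambda$, independent of $\epsilon$, such that

$$\frac{1}{\Lambda(g+\zeta)^2}\le f_\bullet(g)\le\frac{\Lambda}{(g+\zeta)^2},\qquad V_\bullet(g)\ge\frac1{\Lambda(g+\zeta)}\tag{2}$$

for $0<g\le\ell/2$. The upper bound holds for all $g>0$. As $\epsilon\to0$, we have $\zeta\to0$, and $V_\bullet,f_\bullet$ converge locally uniformly on $(0,\infty)$ to their ideal versions. For $\epsilon=0$,

$$f_\bullet(g)=k\left(g^{-2}+3\ell^{-2}-4g\ell^{-3}\right),\qquad 0<g\le\ell.\tag{3}$$

For $\lambda\in[0,1]$, the controller is

$$\mathbf G_i=v_i\mathbf t+\sum_{j\ne i}f_{\rm m}(g_{ij})\frac{\mathbf p_i-\mathbf p_j}{\|\mathbf p_i-\mathbf p_j\|}+\sum_\nu f_{\rm t}(h_{\nu,i})\,\mathbf d_\nu,\tag{4}$$

$$\mathbf d_\nu=(\mathbf I_2-\lambda\mathbf t\mathbf t^{\rm T})\mathbf n_\nu=\big(-(1-\lambda)a_\nu,\ \pm1\big).$$

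For $\lambda=1$ this is the modified distributed swarm controller of [1]. That paper retains only the nearer leg, which makes no difference when the tube has half-width at least $r_{\rm a}$.

### D. Safety Problem Formulation

**Assumption 1.** The parameters satisfy $\alpha_\nu\in[0,\pi/2)$, $\alpha>0$, $w>0$ and $r_{\rm a}>r_{\rm s}'$. The legs extend indefinitely upstream.

**Assumption 2.** Every agent starts in $x<0$ and is removed when it reaches $x=0$.

A state is *conflict-free* if all gaps are positive, and a *conflict* occurs when a gap reaches zero. The vector field is locally Lipschitz on conflict-free states, so solutions are unique up to the first conflict. For a given swarm, we use two mutually exclusive notions.

- The controller is **safe** if, for every conflict-free initial state and every $T>0$, no conflict occurs in $[0,T]$ for all sufficiently small $\epsilon$. In particular, no conflict ever occurs for $\epsilon=0$.
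- The controller is **robustly unsafe** if there are $T,\epsilon_0>0$ and a nonempty open set of conflict-free initial states, each of which leads to a conflict in $[0,T]$ whenever $\|\epsilon\|\le\epsilon_0$.

The problem is to decide which notion holds, first for all swarms together, and then for a given swarm with $\lambda=1$.

**Remark 1.** In an isosceles tube, a zero wall gap means that a safety area touches a leg. In other tubes, the wall gap is conservative on the less inclined leg. For $\epsilon=0$, every conflict includes a contact between two safety areas. Indeed, if the pair gaps stayed bounded below, an agent with very small $h_{\nu,i}$ would move almost along $\mathbf d_\nu$, and $\mathbf n_\nu\cdot\mathbf d_\nu>0$.

## III. Safety Condition for Swarms of Arbitrary Size

Below, $c$ and $C$ denote positive constants that are independent of small $\epsilon$ and may change from line to line.

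### A. Preliminaries

Put $\mathbf e(\theta)=(-\sin\theta,\cos\theta)$, $\hat{\mathbf d}_\nu=\mathbf d_\nu/\|\mathbf d_\nu\|$ and $\beta_\nu=\arctan((1-\lambda)a_\nu)$. Then

$$\hat{\mathbf d}_{\rm r}=\mathbf e(\beta_{\rm r}),\qquad \hat{\mathbf d}_{\rm l}=-\mathbf e(-\beta_{\rm l}),\qquad \boldsymbol\tau_{\rm r}=\mathbf e(\alpha_{\rm r}-\pi/2).$$

For distinct $\theta,\theta'\in(-\pi/2,\pi/2)$, the vector $\mathbf e(\psi)$ is a positive combination of $\mathbf e(\theta)$ and $-\mathbf e(\theta')$ exactly when, modulo $2\pi$,

$$\psi\in(\theta,\theta'+\pi)\ \text{ if }\theta>\theta',\qquad \psi\in(\theta'-\pi,\theta)\ \text{ if }\theta<\theta'.\tag{5}$$

The normal and tangential parts of the wall repulsion are given by

$$\mathbf d_\nu=\omega_\nu\mathbf n_\nu+\lambda\sin\alpha_\nu\,\boldsymbol\tau_\nu,\qquad \omega_\nu=1-\lambda\sin^2\alpha_\nu>0.\tag{6}$$

### B. Lyapunov-Like Function Design and Analysis

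We reweight the sum of barriers used in [1], [2] and define

$$V=\sum_{i<j}V_{\rm m}(g_{ij})+\sum_{\nu,i}\omega_\nu V_{\rm t}(h_{\nu,i}).$$

Also put $\Gamma=\sum_i\|\mathbf G_i\|$ and $\mu_\nu=\sum_if_{\rm t}(h_{\nu,i})$. All sums run over the agents still present.

**Lemma 1.** Between removals, every conflict-free solution satisfies

$$\dot V\le-v_{\min}\Gamma+\lambda v_{\max}\sum_\nu\mu_\nu\sin\alpha_\nu+2Mv_{\max}^2.\tag{7}$$

If the right side is bounded above uniformly in the state and in $\epsilon$, then the controller is safe.

*Proof.* By (4) and (6),

$$\nabla_{\mathbf p_i}V=-\mathbf G_i+v_i\mathbf t+\lambda\sum_\nu f_{\rm t}(h_{\nu,i})\sin\alpha_\nu\,\boldsymbol\tau_\nu .$$

Take the inner product with $\dot{\mathbf p}_i$ and sum over $i$. Since $\|\dot{\mathbf p}_i\|\le v_i$ and $\mathbf G_i\cdot\dot{\mathbf p}_i\ge v_i\|\mathbf G_i\|-v_i^2$, this gives (7).

Removals do not increase $V$. Under the stated bound, $V(t)\le V(0)+Ct$, and $V(0)$ stays bounded as $\epsilon\to0$. By (2), $g+\zeta$ is bounded below on $[0,T]$ for every gap $g$, uniformly in small $\epsilon$. Since $\zeta\to0$, the controller is safe. $\square$

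### C. Self-Tightening Chains

The converse rests on configurations in which the least loaded contact always closes. The next lemma shows that this forces a conflict. Its proof uses a function of Chetaev type [12].

**Lemma 2.** Let $g_j>0$, $j\in J$, be finitely many $C^1$ functions on $[0,T)$ with $|\dot g_j|\le L$. Let $\zeta_j\ge0$, and let $F_j$ be continuous functions with

$$\Lambda^{-1}(g+\zeta_j)^{-2}\le F_j(g)\le\Lambda(g+\zeta_j)^{-2}$$

on an interval $(0,\bar g]$ containing all values of the $g_j$. Suppose that, for some $\delta>0$,

$$F_j(g_j)\le(1+\delta)\min_{i\in J}F_i(g_i)\quad\Longrightarrow\quad\dot g_j\le-\delta.\tag{8}$$

Then $T\le C\max_j(g_j(0)+\zeta_j)$, where $C$ depends only on $|J|,L,\Lambda,\delta$.

*Proof.* Choose $N\ge1$ with $|J|L(1+\delta)^{-N}\le\delta/2$. Define

$$Z=\max_j(g_j+\zeta_j),\qquad H=\sum_j\Big(\zeta_j^{2N+1}+\int_0^{g_j}F_j(g)^{-N}\,\mathrm dg\Big).$$

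Then $cZ^{2N+1}\le H\le CZ^{2N+1}$. Let $F=\min_jF_j(g_j)$, so that $F\le\Lambda Z^{-2}$.

In the sum $\dot H=\sum_jF_j^{-N}\dot g_j$, a minimizing index contributes at most $-\delta F^{-N}$. By (8), every positive term is at most $L(1+\delta)^{-N}F^{-N}$. Hence $\dot H\le-\frac\delta2F^{-N}\le-cZ^{2N}$. The positive function $H^{1/(2N+1)}$ therefore decreases at a rate bounded away from zero, and it starts below $CZ(0)$. $\square$

Consider a configuration in $x<0$ in which agents $1,\dots,K$, $K\ge2$, satisfy

$$h_{\mathrm r,1}=0,\qquad \mathbf p_{j+1}-\mathbf p_j=D\,\mathbf e(\theta_j),\qquad|\theta_j|<\pi/2,\qquad 1\le j<K.$$

The chain is *closed* if $h_{\mathrm l,K}=0$, and *open* otherwise. All remaining gaps in the swarm are required to be positive. Put $\theta_0=\beta_{\rm r}$, put $\theta_K=-\beta_{\rm l}$ for a closed chain, and write $\mathbf e_j=\mathbf e(\theta_j)$. We require that consecutive angles differ, that $\theta_1>\theta_0$, and that $\theta_{K-1}<\theta_K$ for a closed chain.

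The chain is **self-tightening** if there are velocities $\mathbf u_j$ with $\|\mathbf u_j\|=v_j$ and the following two properties.

- **(S1)** Each $\mathbf u_j$ is a positive combination of $\mathbf e_{j-1}$ and $-\mathbf e_j$. For the last agent of an open chain, $\mathbf u_K=v_K\mathbf e_{K-1}$ instead.
- **(S2)** These velocities close every contact: $\mathbf n_{\rm r}\cdot\mathbf u_1<0$, $\mathbf e_j\cdot(\mathbf u_{j+1}-\mathbf u_j)<0$ for $1\le j<K$, and $\mathbf n_{\rm l}\cdot\mathbf u_K<0$ for a closed chain.

The definition involves only one distribution of loads along the chain. A comparison argument handles all the others.

**Lemma 3.** Let $\mathbf p^*$ be a configuration with a self-tightening chain. There are $T,\epsilon_0>0$ and a neighborhood of $\mathbf p^*$ in which every conflict-free state leads to a conflict in $[0,T]$ whenever $\|\epsilon\|\le\epsilon_0$. In particular, the controller is robustly unsafe.

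*Proof.* Number the contacts from $0$, at the right leg, to $K-1$ for an open chain or $K$ for a closed chain. Let $g_j$ and $f_j$ be their gaps and force magnitudes, where a wall force includes the factor $\|\mathbf d_\nu\|$. By (S1), one can successively choose $c_0=1,c_1,c_2,\ldots>0$ so that $\mathbf u_j$ points along $c_{j-1}\mathbf e_{j-1}-c_j\mathbf e_j$ for each agent with two contacts. Put $F_j=f_j/c_j$.

First freeze the directions at $\mathbf p^*$ and keep only the contact forces. This gives the velocities

$$\mathbf U_j=v_j\frac{f_{j-1}\mathbf e_{j-1}-f_j\mathbf e_j}{\|f_{j-1}\mathbf e_{j-1}-f_j\mathbf e_j\|},$$

with $\mathbf U_K=\mathbf u_K$ for an open chain. As $f_{j-1}/f_j$ grows from $0$ to $\infty$, the direction of $\mathbf U_j$ traverses an arc shorter than $\pi$ from $-\mathbf e_j$ to $\mathbf e_{j-1}$. Both $\mathbf e_j\cdot\mathbf U_j$ and $\mathbf e_{j-1}\cdot\mathbf U_j$ increase strictly along this arc.

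Suppose that contact $j$ minimizes $F_j$. If it joins two agents, this monotonicity gives

$$\mathbf e_j\cdot(\mathbf U_{j+1}-\mathbf U_j)\le\mathbf e_j\cdot(\mathbf u_{j+1}-\mathbf u_j)<0.$$

If $j=0$, then $\mathbf U_1$ is a nonnegative combination of $\mathbf u_1$ and $-\mathbf e_1$. Both have negative inner product with $\mathbf n_{\rm r}$, the latter because $0<\theta_1<\pi/2$. Hence $\mathbf n_{\rm r}\cdot\mathbf U_1<0$. The case $j=K$ is symmetric.

These strict inequalities include the force ratios $0$ and $\infty$, so they hold on compact sets of ratios. Consequently, they persist with a uniform margin under three sufficiently small changes: replacing exact minimality by minimality up to a factor $1+\delta$, perturbing the directions $\mathbf e_j$, and perturbing the velocities $\mathbf U_j$.

Now take a small ball around $\mathbf p^*$ and small $\epsilon$. By (2), all contact forces in this ball are as large as desired, while the other terms of (4) stay bounded. Since consecutive directions are independent,

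$$\|f_{j-1}\mathbf e_{j-1}-f_j\mathbf e_j\|\ge c(f_{j-1}+f_j).$$

Thus every agent of the chain is saturated, and its true velocity is as close to $\mathbf U_j$ as desired. Condition (8) therefore holds in the ball for some $\delta>0$.

By Lemma 2, a solution stays in the ball without conflict for at most $C\max_j(g_j(0)+\zeta_j)$. For initial states near $\mathbf p^*$ and small $\epsilon$, this is less than the time needed to leave the ball at bounded speed. Hence a conflict occurs.

Finally, conflict-free states exist arbitrarily near $\mathbf p^*$. Dilate the configuration slightly about the point where both wall gaps vanish. This opens all pair contacts, after which the agents on the legs can be moved slightly inward. $\square$

### D. Safety Analysis

**Theorem 1.** Under Assumptions 1, 2, fix $\lambda\in[0,1]$ and $0<v_{\min}\le v_{\max}$. The controller (4) is safe for every swarm with speed limits in $[v_{\min},v_{\max}]$ if and only if some $\mathbf z\in\mathbb R^2$ satisfies

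$$\|\mathbf z\|\le v_{\min},\qquad \mathbf z\cdot\mathbf d_\nu\ge\lambda v_{\max}\sin\alpha_\nu\quad(\nu=\mathrm r,\mathrm l).\tag{9}$$

Otherwise it is robustly unsafe for some such swarm. For $\alpha_{\rm r}=\alpha_{\rm l}=\alpha$, condition (9) is equivalent to

$$\lambda\le\lambda^*=\frac{v_{\min}}{v_{\min}+v_{\max}\cos\alpha}.\tag{10}$$

*Proof.* Suppose that (9) holds. The pair forces cancel in the sum of the commands, so $\sum_i\mathbf G_i=\sum_iv_i\mathbf t+\sum_\nu\mu_\nu\mathbf d_\nu$. Hence

$$\lambda v_{\max}\sum_\nu\mu_\nu\sin\alpha_\nu\le\mathbf z\cdot\sum_\nu\mu_\nu\mathbf d_\nu\le v_{\min}\Gamma+Mv_{\max}^2 .$$

The right side of (7) is at most $3Mv_{\max}^2$, and Lemma 1 gives safety.

Suppose now that (9) fails. Put $\rho_\nu=v_{\max}\boldsymbol\tau_\nu\cdot\hat{\mathbf d}_\nu$. By (6), the linear inequalities in (9) read $\mathbf z\cdot\hat{\mathbf d}_\nu\ge\rho_\nu$. By Lemma 3, it suffices to construct a self-tightening chain.

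*Case 1: $\rho_\nu>v_{\min}$ for some leg.* By reflection, assume $\nu=\mathrm r$. Take an open chain with $K=2$, $v_1=v_{\max}$, $v_2=v_{\min}$ and $\theta_1=\beta_{\rm r}+\gamma$, where $\gamma>0$ is small. Place it so far upstream that both left wall gaps are positive. Set

$$\mathbf u_1=v_{\max}\mathbf e(\alpha_{\rm r}-\pi/2-\gamma),\qquad\mathbf u_2=v_{\min}\mathbf e_1 .$$

Then (S1) follows from (5), and $\mathbf n_{\rm r}\cdot\mathbf u_1<0$. As $\gamma\to0$, the rate $\mathbf e_1\cdot(\mathbf u_2-\mathbf u_1)$ tends to $v_{\min}-\rho_{\rm r}<0$. Thus (S2) holds for small $\gamma$.

*Case 2: $\rho_{\rm r},\rho_{\rm l}\le v_{\min}$.* Consider the closed sets

$$I_\nu=\{\psi\in[\beta_{\rm r},\pi-\beta_{\rm l}]:\ v_{\min}\mathbf e(\psi)\cdot\hat{\mathbf d}_\nu\ge\rho_\nu\}.$$

We have $\beta_{\rm r}\in I_{\rm r}$ and $\pi-\beta_{\rm l}\in I_{\rm l}$. The sets are disjoint because (9) fails, so some interior point $\psi$ belongs to neither. The vector $\mathbf u=v_{\min}\mathbf e(\psi)$ then satisfies

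$$\mathbf u\cdot\hat{\mathbf d}_\nu<\rho_\nu\quad(\nu=\mathrm r,\mathrm l).\tag{11}$$

Choose $K\ge4$ with $D(K-3-\tan\alpha)>w$. For small $\gamma>0$, take

$$\theta_1=\beta_{\rm r}+\gamma,\qquad\gamma>\theta_2>\dots>\theta_{K-2}>-\gamma,\qquad\theta_{K-1}=-\beta_{\rm l}-\gamma.$$

Since the legs are not parallel, exactly one translate of this chain has $h_{\mathrm r,1}=h_{\mathrm l,K}=0$.

By continuity, the other gaps need only be checked in the limit $\gamma=0$. There, any two nonconsecutive agents differ by more than $D$ in the $y$ coordinate. Moreover, $h_{\mathrm r,j}=D\sum_{i=1}^{j-1}\mathbf n_{\rm r}\cdot\mathbf e_i$. The first of these inner products is positive, the next $K-3$ equal $1$, and the last is at least $-a_{\rm r}$. Hence $h_{\mathrm r,j}>0$ for $j>1$, and similarly $h_{\mathrm l,j}>0$ for $j<K$. The same count gives

$$h_{\mathrm r,j}+h_{\mathrm l,j}\ge D(K-3-\tan\alpha)>w,$$

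so every agent lies in $x<0$.

Give the two end agents the speed limit $v_{\max}$, and give the others $v_{\min}$. Start with

$$\mathbf u_1=v_{\max}\boldsymbol\tau_{\rm r},\qquad\mathbf u_2=\dots=\mathbf u_{K-1}=\mathbf u,\qquad\mathbf u_K=v_{\max}\boldsymbol\tau_{\rm l}.$$

For small $\gamma$, (S1) holds by (5), and contacts $1$ and $K-1$ close strictly by (11). All other contacts have zero rate.

Turn $\mathbf u_1$ and $\mathbf u_K$ slightly toward their legs, so that the wall contacts close. Then, for $j=2,\dots,K-2$ in order, turn $\mathbf u_j$ slightly toward $\mathbf e_{j-1}$. This increases $\mathbf e_j\cdot\mathbf u_j$ and makes contact $j$ close. Each turn can be taken small enough to preserve (S1) and the strict inequalities already obtained. Thus (S2) holds.

Finally, in an isosceles tube the solution set of (9) is convex and symmetric about the axis. It is therefore nonempty exactly when it contains $-v_{\min}\mathbf t$. This means $(1-\lambda)v_{\min}\tan\alpha\ge\lambda v_{\max}\sin\alpha$, which is (10). $\square$

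**Remark 2.** For equal speeds in an isosceles tube, (10) reads $\beta_\nu\ge\alpha/2$. The wall normal corresponds to $\beta_\nu=\alpha$, and the cross section to $\beta_\nu=0$. Thus the repulsion may be turned exactly halfway. For $\lambda=1$ one has $\mathbf d_{\rm l}=-\mathbf d_{\rm r}$, so (9) fails in every tube satisfying Assumption 1.

**Remark 3.** Theorem 1 concerns safety only, and equilibria can exist for every $\lambda<1$. Take $\epsilon=0$ and an isosceles tube with $w\le D$ and $r_{\rm a}\le3r_{\rm s}$. Two agents with speed limit $v$, placed symmetrically abreast, are at rest when their gaps satisfy $f_{\rm m}(g)=f_{\rm t}(h)=v/((1-\lambda)\tan\alpha)$. In such a tube, no value of $\lambda$ gives both safety and absence of equilibria for all swarms.

## IV. Safety Condition for the Fully Projected Controller

Throughout this section, $\lambda=1$.

### A. Speed and Width Conditions for a Given Swarm

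**Theorem 2.** Under Assumptions 1, 2, let $\lambda=1$. Consider $M$ agents with $v_{\min}=\min_iv_i$ and $v_{\max}=\max_iv_i$.

(i) If $v_{\max}\sin\alpha\le v_{\min}$ and $w>(M-1)D$, the controller is safe.

(ii) If both inequalities are strict, then for every conflict-free initial state there is a time $T$ such that, for all sufficiently small $\epsilon$, every agent exits by time $T$ without conflict.

(iii) If $v_{\max}\sin\alpha>v_{\min}$, or if $M\ge3$ and $w<(M-1)D$, the controller is robustly unsafe.

*Proof.* (i) Put $\eta=(w-(M-1)D)/(M+1)>0$. Let $A$ consist of the agents with $h_{\mathrm r,i}<\eta$, together with all agents joined to them by paths of pair gaps less than $\eta$. No agent in $A$ has $h_{\mathrm l,i}<\eta$. Otherwise, a path of at most $M$ agents would join a point with $y<\eta-w/2$ to a point with $y>w/2-\eta$. This would give $w<2\eta+(M-1)(D+\eta)=w$.

By (2), three kinds of force are now at most $\Lambda\eta^{-2}$: the left wall forces on $A$, the right wall forces outside $A$, and the pair forces between $A$ and its complement. The pair forces within each set cancel. Hence

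$$\Gamma\ge\sum_{i\in A}G_i^y-\sum_{i\notin A}G_i^y\ge\mu_{\rm r}+\mu_{\rm l}-C.$$

The right side of (7) is then bounded so as to give

$$\dot V\le-\kappa\Gamma+C,\qquad\kappa=v_{\min}-v_{\max}\sin\alpha\ge0.\tag{12}$$

Safety follows from Lemma 1.

(ii) We make the leading-agent argument of [1] quantitative. An agent $i$ with maximal $x_i$ has $G_i^x\ge v_i$, so

$$\dot x_i=\frac{v_iG_i^x}{\|\mathbf G_i\|}\ge\frac{v_{\min}^2}{\Gamma}.$$

By (12), $\kappa\int_0^t\Gamma\le V(0)+Ct$ before any conflict. Consider an interval $[t_0,t_0+\Delta]$ without removal or conflict. By the Cauchy–Schwarz inequality, $\max_ix_i$ increases on it by at least

$$\frac{\kappa v_{\min}^2\Delta^2}{V(0)+C(t_0+\Delta)}.$$

The distance left at time $t_0$ is at most $\max_i|x_i(0)|+v_{\max}t_0$. Thus $\Delta$ is bounded in terms of $t_0$, uniformly in small $\epsilon$. Applying this $M$ times gives a time $T$ by which either all agents have left or a conflict has occurred. Part (i) excludes the latter for small $\epsilon$.

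(iii) Suppose that $v_{\max}\sin\alpha>v_{\min}$. Use Case 1 in the proof of Theorem 1 for a fastest and a slowest agent, and place the others far upstream with positive gaps.

Suppose instead that $M\ge3$ and $w<(M-1)D$. Form a closed chain of all $M$ agents with

$$\gamma=\theta_1>\theta_2>\dots>\theta_{M-1}=-\gamma,\qquad\theta_0=\theta_M=0.$$

As $\gamma\to0$, it tends to a straight row across the section where $h_{\mathrm r,i}+h_{\mathrm l,i}=(M-1)D$. This section lies in $x<0$, and all other gaps of the row are positive.

Choose numbers $b_1>\dots>b_M$ in the nonempty interval

$$(-v_M\sin\alpha_{\rm l},\ v_1\sin\alpha_{\rm r})\cap(-v_{\min},v_{\min}).$$

Set $\mathbf u_j=\big(\pm\sqrt{v_j^2-b_j^2},\,b_j\big)$, with the plus sign for $j=1,M$ and the minus sign otherwise. For small $\gamma$, (S1) holds by (5). The bounds on $b_1$ and $b_M$ make both wall contacts close. The rate of contact $j$ tends to $b_{j+1}-b_j<0$ as $\gamma\to0$. Hence the chain is self-tightening, and Lemma 3 applies. $\square$

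**Remark 4.** The negative results are local. They apply to any finite trapezoid that has room for the chain and the remaining agents. They concern worst-case initial states, so they are consistent with the successful runs reported in [1].

### B. Conflicts from Well Separated Initial States

The initial states supplied by Lemma 3 have small gaps. The next result shows that the controller can itself assemble a self-tightening chain.

**Theorem 3.** Under Assumptions 1, 2, suppose that (i) $\lambda=1$; (ii) $\alpha_{\rm r}=\alpha_{\rm l}$ and $w<2D$; (iii) there are three agents with the same speed limit. Then, for all gains $k_2,k_3>0$ and every $R>0$, there are $T,\epsilon_0>0$ and a nonempty open set of initial states with all gaps larger than $R$, each of which leads to a conflict in $[0,T]$ whenever $\|\epsilon\|\le\epsilon_0$.

*Proof.* The proof is given in the Appendix. $\square$

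## V. Examples

In an isosceles tube with $\alpha=30^\circ$, formula (10) gives $\lambda^*\approx0.536$ for equal speeds and $\lambda^*\approx0.366$ for $v_{\max}=2v_{\min}$. With the latter speed ratio and $\lambda=1$, a leg angle above $30^\circ$ makes two agents robustly unsafe, however wide the exit is.

The simulation in [1] uses $r_{\rm s}=0.5\,$m and $r_{\rm a}=0.8\,$m. With these radii, take a sufficiently long isosceles trapezoid with any $\alpha\in(0^\circ,50^\circ]$ and an exit $2.8\,$m wide. Its half-width exceeds $r_{\rm a}$, so (4) with $\lambda=1$ is exactly the controller of [1]. As a tube with one quadrangle, it satisfies the hypotheses of [1, Theorem 2], and two agents fit through its exit abreast. By Theorem 3, three identical agents nevertheless come into conflict from an open set of initial states in which no repulsion is active.

## VI. Conclusion

The fraction of the axial wall repulsion that can be deleted safely in a narrowing trapezoid has been determined exactly, and it is always less than one when the swarm size is unrestricted. Beyond this fraction, some chain of agents tightens under its own repulsion. For the fully projected controller, a speed condition and a width condition restore safety, and their strict forms guarantee passage. The critical width $w=(M-1)D$ is not decided here. Diverging legs and the switching between adjacent quadrangles are also left for future work.

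## Appendix: Proof of Theorem 3

We use a shooting argument to find one symmetric solution that approaches a self-tightening chain. Until the last step, $\epsilon=0$. Let $v$ be the common speed limit. By uniqueness, states of the form

$$\mathbf p_1=(x,-y),\qquad\mathbf p_2=(x-\xi,0),\qquad\mathbf p_3=(x,y),\qquad y>D/2,$$

remain of this form. Write $g=g_{12}$, $h=h_{\mathrm r,1}$, $f=f_{\rm m}(g)$, $\mu=f_{\rm t}(h)$ and $\theta=\arctan(\xi/y)$. Then

$$\mathbf G_1=(v+f\sin\theta,\ \mu-f\cos\theta-b),\qquad\mathbf G_2=(v-2f\sin\theta,\ 0),$$

where $b=f_{\rm m}(2y-D)+f_{\rm t}(h+2y)$.

When $\xi\ge0$, agent 1 has velocity $v(\cos\varphi,\sin\varphi)$ with $|\varphi|<\pi/2$. In that case,

$$\dot x\ge\frac{v^2}{\|\mathbf G_1\|},\qquad\dot h=\frac{v\sin(\varphi-\alpha)}{\cos\alpha},\qquad\dot g\le v\sin\theta-v\sin(\varphi-\theta),\qquad\dot\xi\le\frac{2f\xi}{D}.\tag{13}$$

The last bound uses $\dot x\le v$ and $\dot x_2\ge v-2f\sin\theta$.

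Choose $\bar\theta\in(0,\alpha/2)$ with $2D\cos\bar\theta>w$. Define $X<0$ by $w/2-X\tan\alpha=D\cos\bar\theta$. For $x\le X$,

$$h+y\ge D\cos\bar\theta>D/2.\tag{14}$$

**Step 1.** *If a solution has $\xi\ge0$ and $x<X$ on its whole conflict-free interval of existence, then $\inf\max(g,h)=0$ on that interval.*

When $y$ is close to $D/2$, (14) bounds $\mu$, whereas $b$ is large. Then $G_1^y<0$ and $y$ increases. Hence $2y-D$ is bounded away from zero, and $b$ is bounded.

Suppose that $\max(g,h)\ge c$ throughout. When $h$ is very small, $f$ is bounded and $\mu$ is large. Then $\varphi$ is close to $\pi/2$, and $\dot h>0$. When $g$ is very small, $\mu$ is bounded and $f$ is large. Then $\dot{\mathbf p}_1$ is close to $-v\mathbf e(\theta)$, and $\dot g\ge v(1-\sin\theta)-o(1)>0$, because $\cos\theta=y/(D+g)>1/3$.

Thus all gaps are bounded away from zero, and the solution exists for all time with $\mathbf G_1$ bounded. By (13), $\dot x\ge c$, which contradicts $x<X$.

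The same argument with $f=0$ shows that agents 1 and 3 alone reach $x=X$ in finite time without conflict.

**Step 2.** *Some solution with large initial gaps approaches a closed chain.*

Fix $x(0)$ and $y(0)$ with $y(0)>D+R$ and $h(0)>R$. Then $x(0)<X$, and all initial gaps exceed $R$ for every $\xi(0)\ge0$. Let $B\subset(0,\infty)$ be the set of values $\xi(0)$ for which the solution reaches $x=X$ without conflict and with $\xi>0$ throughout.

The set $B$ is open, since $\dot x>0$ at arrival. It contains all large values, since agent 2 then stays out of range until the other two have arrived. Let $\xi^*=\inf B$, so that $\xi^*\notin B$.

By continuous dependence, the solution from $\xi^*$ has $\xi\ge0$ as long as it is conflict-free and $x\le X$. Suppose that it reached $X$ without conflict. There $y<D$, so $g>0$ would force $\xi>0$. By the last bound in (13) and Gronwall's inequality, a zero of $\xi$ persists. Hence $\xi$ would have been positive throughout, which gives $\xi^*\in B$, a contradiction.

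Step 1 therefore applies. Since $x\in[x(0),X]$, the solution has an accumulation point $\mathbf p^*$ with $g=h=0$. At this point $y=D\cos\theta^*$, and (14) gives $\theta^*\in[0,\bar\theta]$.

**Step 3.** *The angle $\theta^*$ is positive.*

Suppose that $\theta^*=0$. Then $y=D$ and $x<X$ at $\mathbf p^*$. Take a small neighborhood of $\mathbf p^*$ in which $x<X$ and $\theta<\alpha/5$, and consider solutions in it with $\xi\ge0$. Define

$$Q=b+f\cos\theta+(v+f\sin\theta)\tan(\alpha/2),\qquad S=\min(\mu,Q).$$

In this neighborhood, $b$ and $\theta$ are uniformly Lipschitz in time, and $Q$ is comparable to $f$. By (3), $-f_\bullet'\ge cf_\bullet^{3/2}$ at small gaps. There are two cases.

- If $\mu\le Q$, then $\varphi\le\alpha/2$. By (13), $\dot h\le-c$, and hence $\dot\mu\ge c\mu^{3/2}$.
- If $\mu\ge Q$, then $\varphi\ge\alpha/2$. By (13), $\dot g\le v\sin(\alpha/5)-v\sin(3\alpha/10)<0$, and hence $\dot Q\ge cQ^{3/2}-CQ$.

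Since $S\to\infty$ at $\mathbf p^*$, shrinking the neighborhood gives $\dot S\ge cS^{3/2}$ almost everywhere. Thus $S$ blows up within time $CS^{-1/2}$. Any solution that keeps $\xi\ge0$ and comes close enough to $\mathbf p^*$ therefore has a conflict before it can leave the neighborhood.

However, by continuous dependence, solutions from $B$ come arbitrarily close to $\mathbf p^*$. They then continue to $X$ without conflict and with $\xi>0$. This contradiction shows that $0<\theta^*<\alpha/2$.

**Step 4.** *The chain at $\mathbf p^*$ is self-tightening.*

The chain is closed and lies in $x<0$. It has $\theta_1=\theta^*$, $\theta_2=-\theta^*$ and $\theta_0=\theta_3=0$. Its other gaps are positive, since $2D\cos\theta^*>D$. The velocities

$$\mathbf u_1=v\boldsymbol\tau_{\rm r},\qquad\mathbf u_2=-v\mathbf t,\qquad\mathbf u_3=v\boldsymbol\tau_{\rm l}$$

satisfy (S1) by (5). They give both pair contacts the rate $v\sin\theta^*-v\sin(\alpha-\theta^*)<0$. Turning $\mathbf u_1$ and $\mathbf u_3$ slightly toward their legs gives (S2).

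Lemma 3 now provides a neighborhood of $\mathbf p^*$ in the full configuration space $\mathbb R^6$. The solution from $\xi^*$ enters it at a finite time, before any conflict. By continuous dependence on the initial state and on $\epsilon$, so does every solution with a nearby initial state, symmetric or not, for all sufficiently small $\epsilon$. By Lemma 3, each of these solutions then has a conflict within a common time. $\square$
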